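# The Sample Size Threshold for Benign Nonconvexity in Wasserstein-Robust Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear classification under Wasserstein ambiguity leads to a regularized ramp loss problem. This problem is nonconvex, but experiments suggest that its smoothed form has a single minimizer once the sample size $n$ is a large enough multiple of the dimension $d$. We find the critical multiple for separable Gaussian data. For every small smoothing parameter $\sigma$ there is a threshold $\alpha_c(\sigma)\sim\tau_c/\sigma$, with $\tau_c$ explicit. When $n/d$ is above it, the objective has exactly one stationary point, and gradient descent converges to it from every starting point at a dimension-free linear rate. When $n/d$ is below it, even dimension-free quadratic growth fails. Without smoothing, no sample size suffices. For all spherically symmetric distributions with continuous, exponentially decaying densities, the expected number of local minimizers converges to exactly $2^{d-1}$ as $n\to\infty$, although the population objective has only one.

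## 1 Introduction

Robust classifiers are usually trained by applying a local method to a nonconvex objective. A common explanation for the success of this approach has two steps: the population objective has no spurious stationary points, and the empirical objective resembles it when there are enough data.

Ho-Nguyen and Wright [9] carried out the first step for linear classification under Wasserstein ambiguity. They showed that minimizing the worst-case error is equivalent to minimizing a regularized ramp loss. They also proved that, for separable spherically symmetric data, the population objective has a unique stationary point. For the second step they offered experiments, in which a smoothed objective appears to have one minimizer once $n$ is roughly proportional to $d$. They expected the population result to transfer to large samples with high probability.

In this paper, we determine when the transfer takes place. The answer depends on the smoothing, which was introduced in [9] only so that standard solvers could be applied.

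### 1.1 Problem description

Let $x_1,\dots,x_n\in\mathbb R^d$ be i.i.d., with labels $y_i=\operatorname{sign}(x_{i1})$, and put $z_i=y_ix_i$. For $\lambda>0$ we study
$$F(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\psi_\sigma(w^\top z_i),\tag{1}$$
where $\psi_0(m)=\max\{0,1-m\}-\max\{0,-m\}$ is the ramp loss and
$$\psi_\sigma(m)=\sigma\log\big(1+e^{(1-m)/\sigma}\big)-\sigma\log\big(1+e^{-m/\sigma}\big),\qquad\sigma>0.$$
This is the objective minimized in [9, Section 4], with the intercept set to zero as in [9, Section 5].

We say that $F$ has *quadratic growth with constant $c>0$* if, for some $\hat w$,
$$F(w)\ge F(\hat w)+c\|w-\hat w\|^2\quad\text{for all }w.\tag{2}$$

### 1.2 Contributions and outline

In Section 2, we define a critical ratio $\alpha_c(\sigma)$ and state the main result, Theorem 2.3. For the parameters used in [9], the leading term of the threshold is $n\approx87d$, which is close to the values measured there.

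In Section 3, we prove that above the threshold $F$ has a unique stationary point and satisfies (2) with $c$ independent of $d$. The main tool is an exact second-moment formula for a normalized Hessian determinant. It remains effective all the way down to the threshold.

In Section 4, we prove that below the threshold (2) fails for every fixed $c$. The threshold is therefore sharp for dimension-free quadratic growth. We do not prove that a second exact stationary point exists throughout this range.

In Section 5, we show that for $\sigma=0$ the expected number of local minimizers tends to $2^{d-1}$, whatever the value of $\lambda$ and the radial profile of the data. Spurious minimizers persist with probability bounded away from zero, so the transfer expected in [9] fails for the ramp loss itself.

### 1.3 Related work

Mei, Bai and Montanari [14] transfer population landscapes to samples of size $n\gtrsim d\log d$ for smooth losses. Sharp transitions to a trivial landscape are known for Gaussian random fields [7, 2]. The stronger notion that also controls approximate stationary points, which we use here, is due to Huang and Sellke [10].

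For empirical risks with $n$ proportional to $d$, Kac–Rice bounds were developed by Maillard, Ben Arous and Biroli [13] and by Asgari, Montanari and Saeed [1]. Montanari and Saeed [15] use such bounds to give sufficient conditions for trivialization. Our scalar equations are those of high-dimensional M-estimation [6]. Our stability condition is the replicon condition of statistical physics, under which Vilucchio et al. [19] characterize global minima of nonconvex generalized linear models.

To our knowledge, this condition has not previously been shown, for a nonconvex empirical risk, both to exclude every other stationary point and to be necessary for quadratic growth. Local minimizers of the unsmoothed ramp loss are studied deterministically in [20]; we know of no earlier count of them.

## 2 The Critical Sampling Ratio

In this section, we define the threshold and state the main theorem. Sections 2–4 use the following assumption.

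**Assumption 2.1.** We have $x_i\sim N(0,I_d)$. The parameters $\lambda,\sigma>0$ are fixed, and $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$.

Then $z_i=(s_i,\xi_i)$, where $s_i$ is half-normal and $\xi_i\sim N(0,I_{d-1})$ is independent of it. Let $Z$ be the matrix with rows $z_i$. We write $w=(a,v)$, $\rho=\|v\|$ and $\psi=\psi_\sigma$, and denote the standard normal density and distribution function by $\phi$ and $\Phi$. With $\ell(t)=1/(1+e^{-t})$ and $k=\ell'=\ell(1-\ell)$,
$$\psi'(m)=\ell\Big(\frac{m-1}\sigma\Big)-\ell\Big(\frac m\sigma\Big)\in(-1,0),\qquad \psi''(m)=\frac1\sigma\Big[k\Big(\frac{m-1}\sigma\Big)-k\Big(\frac m\sigma\Big)\Big].$$

Call $\chi>0$ *admissible* if $1+\chi\psi''>0$ on $\mathbb R$. Every $\chi\le4\sigma$ is admissible, and admissibility implies $\chi\le(4+o(1))\sigma$ as $\sigma\to0$.

For $a,\rho>0$ and admissible $\chi$, let $Q=Q(a,\rho,\chi)$ be the following law. Draw a half-normal $s$ and an independent standard normal $G$, and let $m$ solve
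$$m+\chi\psi'(m)=as+\rho G.$$
Put $b=\psi'(m)$, $T=\psi''(m)$ and $g=(m-as)/\rho=G-\chi b/\rho$. Define
$$e=\lambda a+\mathbb E_Q[bs],\quad \bar q=\mathbb E_Q[b^2],\quad \mu=\lambda+\mathbb E_Q\frac{T}{1+\chi T},\quad\Gamma=\lambda+\mathbb E_Q\frac{T}{(1+\chi T)^2}.$$
Gaussian integration by parts gives
$$\lambda\rho+\mathbb E_Q[bg]=\rho\mu-\chi\bar q/\rho.\tag{3}$$
We call $(a,\rho,\chi)$ a *stable solution* if
$$e=0,\qquad\alpha\chi\mu=1,\qquad\rho^2=\alpha\chi^2\bar q,\tag{4}$$
and $\Gamma>0$.

To describe the limit $\sigma\to0$, set
$$p_0(a)=\frac{\phi(0)}a,\qquad p_1(a)=\frac{2\phi(1/a)}a,\qquad I(r)=\int_0^1\frac{dt}{1+rt(1-t)},$$
$$e_\infty(a)=\lambda a-2\phi(0)+2\phi(1/a),\qquad q_\infty(a)=\mathbb P[s<1/a],$$
$$\Gamma_\infty(a,r)=\lambda+p_1(a)I(r)-p_0(a)I(-r).$$
Since $e_\infty'>\lambda$, the function $e_\infty$ has a unique zero $a_*>0$. Write $p_0,p_1,q_*$ for the values at $a_*$, and note that $\lambda+p_1=2p_0$.

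On $[0,4)$, the function $\Gamma_\infty(a_*,\cdot)$ has negative derivative and decreases from $p_0$ to $-\infty$. Let $r_c$ be its zero, and define
$$\tau_c=\frac1{p_0r_c}.$$

**Lemma 2.1.** *Let $a$ range over a compact subset of $(0,\infty)$, let $\chi$ be admissible, and let $\sigma,\rho\to0$.*

*(i) We have $e\to e_\infty(a)$ and $\bar q\to q_\infty(a)$. Both functions are Lipschitz in $(a,\rho,\chi)$ with bounded constants, and $\mu$ is bounded.*

*(ii) Suppose also that $\chi/\rho\to0$. Then $\mu\to\Gamma_\infty(a,0)$. If $\chi/\sigma$ stays in a compact subset of $[0,4)$, then $\Gamma-\Gamma_\infty(a,\chi/\sigma)\to0$. If $\chi/\sigma\to4$, then $\Gamma\to-\infty$.*

*The finite limits remain valid after applying $\partial_a$, $\rho\partial_\rho$ or $\chi\partial_\chi$.*

*Proof.* Let $c(m)=m+\chi\psi'(m)$ and $R^2=a^2+\rho^2$. The density of $as+\rho G$ is
$$p(c)=\frac2R\,\phi\Big(\frac cR\Big)\Phi\Big(\frac{ac}{\rho R}\Big).$$
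Put $t_j(x)=\mathbb E[s^j\mathbf 1(s>x)]$ and $V_j(c)=\mathbb E\,t_j((c-\rho G)/a)$. Changing variables gives
$$e=\lambda a+\int\psi''\,V_1(c(m))\,dm,\qquad \bar q=\int(\psi'^2)'\,V_0(c(m))\,dm,$$
$$\mu=\lambda+\int\psi''\,p(c(m))\,dm,\qquad\Gamma=\lambda+\int\frac{\psi''}{1+\chi\psi''}\,p(c(m))\,dm.$$
The measures $\psi''dm$ and $(\psi'^2)'dm$ have bounded variation and converge to $\delta_1-\delta_0$ and $\delta_0-\delta_1$. The functions $V_j$ are Lipschitz in $(a,\rho,c)$, the derivatives $\partial_aV_j$ are continuous up to $\rho=0$, and $p$ is bounded. This proves (i), including the derivatives.

For (ii), split the last two integrals at $m=1/2$. On the right, substitute $m=1+\sigma t$. There $p(c(m))\to p_1(a)$, together with the stated derivatives.

On the left, substitute $m=\sigma t$. Up to exponentially small errors, the kernels are the even functions $-k$ and $-k/(1-rk)$, where $r=\chi/\sigma$. The even part of $p$ is $\phi(c/R)/R\to p_0(a)$. The odd part of $p$, and its images under $\partial_a$ and $\rho\partial_\rho$, are odd, bounded and $O(1/\rho)$-Lipschitz. Since $|c(m)-m|\le\chi$, they contribute $O(\chi/\rho)$. Applying $\chi\partial_\chi$ to the argument $c(m)$ also contributes $O(\chi/\rho)$. The finite limits follow because $\int k/(1+rk)\,dt=I(r)$. The infinite limit follows from Fatou's lemma. ∎

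**Lemma 2.2.** *For all small $\sigma$ there is $\alpha_c(\sigma)$, with $\sigma\alpha_c(\sigma)\to\tau_c$, such that a stable solution exists if and only if $\alpha>\alpha_c(\sigma)$. For these $\alpha$ there is a stable solution $(a_0,\rho_0,\chi_0)$ satisfying, as $\sigma\to0$ and uniformly in $\alpha$,*
$$a_0\to a_*,\qquad\alpha\chi_0\to1/p_0,\qquad\alpha\rho_0^2\to q_*/p_0^2,\tag{5}$$
$$\lambda I_2+\mathbb E_Q\Big[\frac{T}{1+\chi_0T}\binom sg\binom sg^{\!\top}\Big]\to\operatorname{diag}\big(\lambda+p_1/a_*^2,\ p_0\big).\tag{6}$$

*Proof.* Fix $\tau_1\in(1/(4p_0),\tau_c)$ and let $\alpha\ge\tau_1/\sigma$. Use the variables $a$, $\tilde\chi=\alpha\chi$ and $\tilde\rho=\sqrt\alpha\rho$. By Lemma 2.1, system (4) converges in $C^1$, also with respect to $\log\alpha$, to
$$e_\infty(a)=0,\qquad\tilde\chi\,\Gamma_\infty(a,0)=1,\qquad\tilde\rho^2=\tilde\chi^2q_\infty(a).$$
This system is triangular, nonsingular and independent of $\alpha$. Hence (4) has exactly one solution in a fixed neighborhood of the point described in (5). That solution satisfies (5), and its derivative in $\log\alpha$ tends to zero.

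Along this solution, $\Gamma=\Gamma_\infty(a_*,1/(p_0\alpha\sigma))+o(1)$, and the same holds for the derivative in $\log\alpha$. So $\Gamma$ changes sign exactly once, from negative to positive, at a value $\alpha_c$ with $\sigma\alpha_c\to\tau_c$.

Now take any stable solution with $\alpha\le2\tau_c/\sigma$. We must show that it is the one just constructed. We have $\chi=O(\sigma)$, $\rho^2\le\alpha\chi^2=O(\sigma)$ and $\lambda a=\mathbb E_Q|b|s\le1$. If $a\to0$, then $|b|\ge1/2-o(1)$ on $\{G>0\}$, outside an event of vanishing probability. This contradicts $e=0$.

Lemma 2.1(i) therefore gives $a\to a_*$, $\bar q\to q_*$ and $1/(\alpha\chi)=\mu=O(1)$. Thus $\alpha\to\infty$ and $\chi/\rho=(\alpha\bar q)^{-1/2}\to0$, so (5) holds by Lemma 2.1(ii). Finally, $\Gamma>0$ forces $\chi/\sigma\le r_c+o(1)$, so $\alpha\ge\tau_1/\sigma$, as required.

For (6), write the expectation as
$$\int\psi''(m)\,\mathbb E_G\Big[\frac2a\phi(s)\mathbf 1(s>0)\binom sg\binom sg^{\!\top}\Big]dm,\qquad s=\frac{c(m)-\rho G}a,\quad g=G+o(1).$$
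The part near $m=1$ tends to $p_1\operatorname{diag}(a_*^{-2},1)$. Near $m=0$ we have $s\to0$, and the even part of $c\mapsto\mathbb E[G^2\mathbf 1(G<c/\rho)]$ equals $1/2$. That part therefore tends to $-\operatorname{diag}(0,p_0)$. ∎

We can now state the main result.

**Theorem 2.3.** *For each $\lambda>0$ there is $\sigma_0>0$ such that the following holds under Assumption 2.1, for every $\sigma\in(0,\sigma_0)$.*

*(a) If $\alpha>\alpha_c(\sigma)$, there is $c>0$ such that, for large $d$ and with probability at least $1-e^{-cd}$, the function $F$ has exactly one stationary point $\hat w$, satisfies (2), and satisfies*
$$\|\nabla F(w)\|\ge c\|w-\hat w\|\quad\text{for all }w.\tag{7}$$
*Gradient descent with step $(\lambda+9/(4\sigma))^{-1}$ then converges to $\hat w$ from every starting point, at a linear rate independent of $d$.*

*(b) If $\alpha<\alpha_c(\sigma)$, then for every $c>0$ the probability that $F$ satisfies (2) or (7) for some $\hat w$ tends to zero.*

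*Remark 2.1.* The isotropic Gaussian experiment in [9] uses covariance $10I$, regularization $0.1$ and $\sigma=0.05$. After rescaling, $\lambda=0.01$. This gives $a_*\approx3.39$, $r_c\approx1.955$, $\tau_c\approx4.35$ and $\tau_c/\sigma\approx87$. The experiment tested sample sizes of the form $100\cdot2^i$.

| $d$ | 5 | 10 | 20 | 40 |
|---|---|---|---|---|
| $87d$ | 435 | 870 | 1740 | 3480 |
| Next tested size | 800 | 1600 | 3200 | 6400 |
| Reported in [9, Table 1] | 800 | 1600 | 1600 | 6400 |

The comparison is only indicative. Those runs include an intercept, their dimensions are small, and we have not computed $\sigma_0$.

## 3 Benign Nonconvexity Above the Threshold

In this section, we prove Theorem 2.3(a). Throughout, $\sigma$ is small, $\alpha>\alpha_c(\sigma)$, and $q_0$ is the value of $\bar q$ at $(a_0,\rho_0,\chi_0)$. We will deduce the theorem from the following statement.

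**Proposition 3.1.** *There is $c>0$ such that, for large $d$ and with probability at least $1-e^{-cd}$, every $w$ with $\|\nabla F(w)\|\le c$ has $\nabla^2F(w)\succeq cI$.*

### 3.1 A determinant bound

The first lemma explains why the sign of $\Gamma$ decides the threshold.

**Lemma 3.2.** *Let $\chi>0$, and let $T_1,\dots,T_n$ be bounded i.i.d. variables with $1+\chi T_i$ positive and bounded away from zero. Let $\zeta_i\sim N(0,I_D)$ be independent of each other and of the $T_i$. Put $M=\lambda I+\frac1n\sum_iT_i\zeta_i\zeta_i^\top$. If $\Gamma:=\lambda+\mathbb E[T/(1+\chi T)^2]\ge0$, then for every $\eta\ge0$,*
$$\mathbb E\Big[\frac{|\det(M+\mathrm i\eta I)|^2}{\prod_i(1+\chi T_i)^2}\Big]\le3\sqrt n\,(D+2)^2\Big(\frac{D!}{(n\chi)^D}\,e^{n\chi(\lambda+\eta)}\Big)^2.$$

*Proof.* Replace the number of terms by a Poisson variable of mean $n$, keeping the factor $1/n$. This variable equals $n$ with probability at least $1/(3\sqrt n)$, which accounts for the first factor.

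Let $\mathcal G_S$ be the Gram determinant of $(\zeta_i)_{i\in S}$. By the Cauchy–Binet formula,
$$\det(M+\mathrm i\eta I)=\sum_{|S|\le D}(\lambda+\mathrm i\eta)^{D-|S|}\,\mathcal G_S\prod_{i\in S}\frac{T_i}n.$$
Write $(D)_j$ for the falling factorial. If $|S\cap S'|=j$, then Gram–Schmidt orthogonalization, starting with $S\cap S'$, gives
$$\mathbb E[\mathcal G_S\mathcal G_{S'}]=(D)_j(D+2)_j\,(D-j)_{|S|-j}\,(D-j)_{|S'|-j}.$$

Put $\gamma=n\chi$ and $B=\frac1n\mathbb E[T^2/(1+\chi T)^2]$. We sum over the disjoint sets $S\cap S'$, $S\setminus S'$ and $S'\setminus S$, using the factorial moments of the Poisson process. An index in the first set contributes $B$. An index in either of the others contributes $\Gamma-\lambda$. The remaining indices together contribute
$$\exp\big(n\mathbb E[(1+\chi T)^{-2}-1]\big)=e^{-2\gamma(\Gamma-\lambda)-\gamma^2B}.$$
The sums over $|S\setminus S'|$ and $|S'\setminus S|$ are binomial expansions. The Poisson expectation therefore equals
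$$e^{-2\gamma(\Gamma-\lambda)-\gamma^2B}\sum_{j=0}^D(D)_j(D+2)_j\frac{B^j}{j!}\,|\Gamma+\mathrm i\eta|^{2(D-j)}.$$
The sum is at most
$$(D+2)^2\frac{D!^2}{\gamma^{2D}}\sum_j\frac{(\gamma^2B)^j}{j!}\Big(\frac{(\gamma|\Gamma+\mathrm i\eta|)^{D-j}}{(D-j)!}\Big)^2\le(D+2)^2\frac{D!^2}{\gamma^{2D}}\,e^{\gamma^2B+2\gamma|\Gamma+\mathrm i\eta|}.$$
Since $\Gamma\ge0$, we have $|\Gamma+\mathrm i\eta|\le\Gamma+\eta$, and the claim follows. ∎

### 3.2 Localization and change of measure

In Lemmas 3.3 and 3.4, constants depend only on $\lambda$, and $o(1)$ refers to $\sigma\to0$, uniformly in $\alpha>\alpha_c$. Put $q_n(w)=\frac1n\sum_i\psi'(w^\top z_i)^2$.

**Lemma 3.3.** *There are $\delta_\sigma=o(1)$ and an event $\Omega$ of probability at least $1-e^{-cd}$ with the following properties. On $\Omega$ we have $\|Z\|\le3\sqrt n$, and every $w$ with $\|\nabla F(w)\|\le\lambda\sigma$ has $(a,\rho,q_n(w))$ in*
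$$\mathcal U=\{(a,\rho,q):|a-a_*|+\rho+|q-q_*|\le\delta_\sigma\}.$$

*Proof.* The norm bound is standard. The functions $\psi'$ and $\psi'^2$ are signed mixtures of indicators of half-lines, with bounded total mass. The VC inequality therefore gives $\sup_w|q_n-\mathbb Eq_n|\le C/\sqrt\alpha$.

For a directional derivative along a unit vector $u$, truncate $u^\top z$ at level $L$. The truncated summand is a mixture, of mass $O(L)$, of indicators of intersections of two halfspaces. The truncation error is $O(1/L)$, because $\|Z\|\le3\sqrt n$. Taking $L=\alpha^{1/4}$ gives $\sup_w\|\nabla F-\mathbb E\nabla F\|\le C\alpha^{-1/4}=o(1)$.

Points with $\|\nabla F(w)\|\le\lambda\sigma$ are bounded, and they satisfy $a\ge-\sigma$ because $\psi'<0$. Consider a limit of such points as $\sigma\to0$. A nonzero limit is a stationary point of the population ramp objective, so it equals $(a_*,0)$ by [9, Section 5].

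The limit cannot be zero. In that case $|\psi'(w^\top z)|\ge1/4$ whenever $1/2\le s\le1$ and $0\le v^\top\xi\le\rho$, which keeps the first coordinate of $\mathbb E\nabla F$ away from zero. The claim for $q_n$ follows by dominated convergence. ∎

Given $(a,\rho,q)\in\mathcal U$ with $\rho>0$, an admissible $\chi$, and $\theta\in\mathbb R^3$, put
$$\Xi=(\lambda a+bs,\ \lambda\rho+bg,\ b^2-q),\qquad dQ_\theta\propto e^{\theta^\top\Xi}\,dQ,\qquad A=\frac{\alpha\chi^2q}{\rho^2}.$$
Let $\Gamma_\theta$ be $\Gamma$ computed under $Q_\theta$. The exponent in our first-moment bound will be
$$\Sigma=\tfrac12(A-1-\log A)+\alpha\log\mathbb E_Qe^{\theta^\top\Xi}.$$
We measure distance to the stable solution by
$$\omega=\min\big\{1,\ |\rho/\rho_0-1|+\sqrt\alpha\,(|a-a_0|+|q-q_0|)\big\}.$$

**Lemma 3.4.** *For each such $(a,\rho,q)$ one can choose $\chi$ and $\theta$ so that $\Gamma_\theta\ge0$ and $\Sigma\le-c\omega^2$. Moreover, $\chi/\rho$ and $\theta$ are bounded, and $(\chi,\theta)\to(\chi_0,0)$ as $\omega\to0$.*

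*Proof.* Let $\kappa>0$ be a small constant, chosen before $\sigma$. Take
$$\chi=\rho/\sqrt{\alpha q}\quad\text{if }\rho<\rho_0/2,\qquad\chi=(1-\kappa\omega)\chi_0\quad\text{otherwise}.$$
In both cases $\chi/\rho=O(\alpha^{-1/2})$ and $\chi/\sigma\le r_c+o(1)$, so Lemma 2.1 applies.

Put $u=\alpha\chi\mu$ and $\bar A=\alpha\chi^2\bar q/\rho^2$. By (3),
$$\mathbb E_Q\Xi=(e,\ e_2,\ \bar q-q)=o(1),\qquad\text{where}\quad\alpha e_2^2/\bar q=(u-\bar A)^2/\bar A.$$
The vector $\Xi$ is uniformly subgaussian. Since $b+\mathbf 1(s<1/a_*)\to0$ and $g-G\to0$ in probability, we have $\mathbb E\Xi_2^2\to q_*$, while $\mathbb E\Xi_1\Xi_2$ and $\mathbb E\Xi_2\Xi_3$ tend to zero.

Choose $\theta=-(\beta e,\ e_2/q_*,\ \beta(\bar q-q))$, where $\beta>0$ is a small constant independent of $\kappa$. A second-order expansion gives
$$\Sigma\le\tfrac12(A-1-\log A)-(1-o(1))\frac{(u-\bar A)^2}{2\bar A}-\frac{\beta\alpha}2\big(e^2+(\bar q-q)^2\big).\tag{8}$$
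Also $\Gamma_\theta=\Gamma+O(\|\theta\|)$. Indeed, $\mathbb E_Q[|T|e^{s+|G|}]=O(1)$, by the change of variables used for (6).

*Small $\rho$.* If $\rho<\rho_0/2$, then $A=1$, $\bar A=1+o(1)$ and $u\le1/2+o(1)$. Thus $\Sigma\le-1/8+o(1)$. Since $\chi/\sigma\le r_c/2+o(1)$, we also have $\Gamma_\theta>0$.

*The sign of $\Gamma_\theta$ for $\rho\ge\rho_0/2$.* We have $|a-a_0|+|q-q_0|=o(1)\omega$. Lemma 2.1 then gives $\|\theta\|=o(1)\omega$. With $r_0=\chi_0/\sigma$, it also gives
$$\Gamma_\theta=\Gamma(a_0,\rho_0,\chi_0)+\Gamma_\infty\big(a_0,(1-\kappa\omega)r_0\big)-\Gamma_\infty(a_0,r_0)+o(1)\omega.$$
If $r_0\le r_c/2$, the first term exceeds a positive constant. Otherwise, the difference of the next two terms is at least $c\kappa\omega$. Both contributions are nonnegative, so $\Gamma_\theta\ge0$ in either case.

*The exponent for $\rho\ge\rho_0/2$.* Let $t=\rho_0^2/\rho^2\in(0,4]$. By (4) and Lemma 2.1, each of $u$, $A/t$ and $\bar A/t$ equals $1+O(\kappa\omega)$.

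If $t\le1/4$, use $t-1-\log t\le(1-t)^2/(2t)$ in (8) to obtain $\Sigma\le-c$.

If $t\in[1/4,4]$, the first two terms of (8) sum to
$$\tfrac12(1-1/t-\log t)+O(\kappa\omega^2)\le-c(t-1)^2+O(\kappa\omega^2).$$
The Lipschitz bounds of Lemma 2.1, together with $\partial_ae\ge\lambda/2$, give
$$\sqrt\alpha\,|a-a_0|\le C\big(\sqrt\alpha\,|e|+|t-1|\big)+o(1)\omega,$$
$$\sqrt\alpha\,|q-q_0|\le\sqrt\alpha\,|\bar q-q|+C\big(\sqrt\alpha\,|a-a_0|+|t-1|\big)+o(1)\omega.$$
Hence $\omega^2\le C[(t-1)^2+\alpha e^2+\alpha(\bar q-q)^2]$. Taking $\kappa$ small completes the proof. ∎

At $\omega=0$ the exponent vanishes, and we need to show that a poorly conditioned Hessian is unlikely there. From now on, constants may depend on $\sigma$ and $\alpha$.

Draw $(s_i,g_i,b_i,T_i)_{i\le n}$ independently from $Q_\theta$. Let $\zeta'$ be an independent $n\times D$ standard Gaussian matrix, where $D=d-2$. Let $\Pi$ be the orthogonal projection onto the complement of the vector $b=(b_i)$, and put
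$$Z^0=(s,\ g,\ \Pi\zeta'),\qquad H^0=\lambda I+\tfrac1n(Z^0)^\top\operatorname{diag}(T_i)Z^0.$$

**Lemma 3.5.** *There are $\omega_0,c_1,c>0$ such that, if $\omega\le\omega_0$ and $d$ is large, the event*
$$\mathcal B=\{\lambda_{\min}(H^0)\le4c_1,\ \|\Pi\zeta'\|\le3\sqrt n\}$$
*has probability at most $e^{-cd}$.*

*Proof.* We use Gordon's inequality in the following form [18]. Let $W$, $G'$ and $h$ be standard Gaussian, let $f$ be continuous, and let the variables range over compact sets. Then
$$\mathbb P\Big[\min_{x,t}\max_y\{y^\top Wx+f\}<c\Big]\le2\,\mathbb P\Big[\min_{x,t}\max_y\{\|x\|\,y^\top G'+\|y\|\,h^\top x+f\}\le c\Big].$$
No convexity is required.

Write a unit vector as $(u_1,u_2,x)$ with $x\in\mathbb R^D$. When $\|\Pi\zeta'\|\le3\sqrt n$,
$$\lambda_{\min}(H^0)\ge\min_{u_1,u_2,x,t}\max_y\Big\{\lambda+\frac1n\sum_iT_i(u_1s_i+u_2g_i+t_i)^2+y^\top(\Pi\zeta'x-t)\Big\},$$
where $t,y\in b^\perp$, $\|t\|\le3\sqrt n$ and $\|y\|\le K$. Apply Gordon's inequality conditionally on $(s,g)$.

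Put $r=t-\|x\|\Pi G'$. In the comparison problem, the maximum of the terms involving $y$ is at least $K(\|r\|-\|h\|\|x\|)_+$. Fix an admissible $\chi'$. If $K$ is large and $\|G'\|,\|h\|\le2\sqrt n$, this is at least $(\|r\|^2-\|h\|^2\|x\|^2)/(n\chi')$. Minimizing over each $r_i$ bounds the comparison problem from below by the minimum, over unit vectors, of
$$\lambda+\frac1n\sum_i\frac{T_i}{1+\chi'T_i}\big(u_1s_i+u_2g_i+\|x\|(\Pi G')_i\big)^2-\frac{\|h\|^2\|x\|^2}{n\chi'}.$$

This is a quadratic form in $(u_1,u_2,\|x\|)$. By Bernstein's inequality, its matrix is within any fixed distance of its limit, except with exponentially small probability.

At $\omega=0$ the limit is block diagonal. Its upper block at $\chi'=\chi_0$ is the positive definite matrix in (6). Its last entry is
$$\lambda+\mathbb E_Q\frac T{1+\chi'T}-\frac1{\alpha\chi'}.$$
At $\chi'=\chi_0$, this entry vanishes and has derivative $\Gamma/\chi_0>0$. The limit is therefore positive definite for $\chi'$ slightly larger than $\chi_0$. By continuity, it remains uniformly so for $\omega\le\omega_0$. ∎

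### 3.3 Uniqueness of the stationary point

*Proof of Proposition 3.1.* Write $H(w)=\nabla^2F(w)$. Let $\eta>0$ be small, let $\epsilon=\eta^3+C_0\eta^4$ for a large constant $C_0$, and let $B_\epsilon$ be the ball of radius $\epsilon$ in $\mathbb R^d$. Define
$$J=\frac1{\operatorname{vol}(B_\epsilon)}\int|\det(H(w)+\mathrm i\eta I)|\ \mathbf 1\big(\|\nabla F(w)\|\le\epsilon,\ \lambda_{\min}(H(w))\le2c_1\big)\,dw.$$

*A single bad point makes $J$ large.* Work on $\Omega$. Suppose that $\|\nabla F(w_0)\|\le\eta^4$ and that $u^\top H(w_0)u\le c_1$ for a unit vector $u$. Let
$$\Delta=\eta^3\big(H(w_0)^2+\eta^2I\big)^{-1/2}U,$$
where $U$ is uniform on the unit ball. Since $\|z_i\|\le3\sqrt n$, we have $\mathbb E_U(z_i^\top\Delta)^4\le C\eta^8$. By Markov's inequality, with probability at least $1/2$ over $U$,
$$\frac1n\sum_i(z_i^\top\Delta)^4\le C\eta^8,\qquad\frac1n\sum_i|z_i^\top\Delta|\,(z_i^\top u)^2\le C\eta^2.$$
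For these $\Delta$, Taylor's theorem gives
$$\|\nabla F(w_0+\Delta)\|\le\epsilon,\qquad u^\top H(w_0+\Delta)u\le2c_1.$$
It also shows that $H(w_0+\Delta)-H(w_0)$ has nuclear norm $O(\eta^2d)$, so $\log|\det(H+\mathrm i\eta I)|$ changes by $O(\eta d)$. The set of these $\Delta$ has volume at least $\frac12\operatorname{vol}(B_{\eta^3})/|\det(H(w_0)+\mathrm i\eta I)|$. Therefore
$$J\ge\tfrac12e^{-C\eta d}.\tag{9}$$

*The expectation of $J$ is small.* Fix $w$ and rotate the last $d-1$ coordinates so that $w=(a,\rho,0)$. Write $Z=(s,g,\zeta)$ and $m_i=as_i+\rho g_i$, with $b_i=\psi'(m_i)$ and $T_i=\psi''(m_i)$. Divide the range of $q_n(w)$ into intervals of length $\eta$, each with a representative $q$. By Lemma 3.3, we may assume $(a,\rho,q)\in\mathcal U$. Choose $\chi$ and $\theta$ by Lemma 3.4.

Given $(s,g)$, the last $D$ coordinates of the gradient are $\zeta^\top b/n\sim N(0,(q_n/n)I_D)$, and they are independent of $\Pi\zeta$. Let $\zeta'$ be obtained from $\zeta$ by resampling its component along $b$. Then $\zeta'$ is standard Gaussian and independent of $(s,g,\zeta^\top b)$. Define $M$ as in Lemma 3.2 from the rows of $\zeta'$.

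On $\Omega$ and on the event in the definition of $J$, the following three facts hold.

1. We have $\frac1n\sum_i\Xi_i=O(\eta)$.
2. We have $\|H-H^0\|=O(\eta)$, so $\mathcal B$ occurs.
3. We have $|\det(H+\mathrm i\eta I)|\le(C/\eta)^C|\det(M+\mathrm i\eta I)|$. Indeed, $H-(\lambda I_2\oplus M)$ has bounded rank and $\|H\|\le C$, so this follows by interlacing of singular values.

We now bound the Gaussian density of $\zeta^\top b/n$ by its maximum and integrate over the direction of $v$. After division by $\operatorname{vol}(B_\epsilon)$, this contributes
$$\big(\alpha\rho^2/q\big)^{D/2}\exp\big(D/2+O(\eta d)+o(d)\big).$$

The likelihood ratio of the true law of $(s_i,m_i)$ with respect to $Q$ is
$$\frac1{1+\chi T_i}\exp\Big(\frac{\chi b_ig_i}\rho+\frac{\chi^2b_i^2}{2\rho^2}\Big).$$
By the first fact, the likelihood ratio of the whole sample with respect to $Q_\theta^{\otimes n}$ is
$$\frac{\big(\mathbb E_Qe^{\theta^\top\Xi}\big)^n}{\prod_i(1+\chi T_i)}\exp\Big(-n\lambda\chi+\frac{n\chi^2q}{2\rho^2}+O(\eta d)\Big).$$

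Finally, Cauchy–Schwarz and Lemma 3.2 give
$$\mathbb E_{Q_\theta}\Big[\frac{|\det(M+\mathrm i\eta I)|}{\prod_i(1+\chi T_i)}\,\mathbf 1_{\mathcal B}\Big]\le(\alpha\chi)^{-D}\exp\big(-D+n\lambda\chi+O(\eta d)+o(d)\big)\,Q_\theta(\mathcal B)^{1/2}.$$
Multiplying these factors and integrating over the bounded range of $(a,\rho)$, we obtain
$$\mathbb E[J\mathbf 1_\Omega]\le e^{O(\eta d)+o(d)}\sup_{\mathcal U}\ e^{D\Sigma}\,Q_\theta(\mathcal B)^{1/2}\le e^{-cd+O(\eta d)+o(d)}.$$
The last step uses Lemma 3.4 for $\omega\ge\omega_0$, and Lemmas 3.4 and 3.5 for $\omega\le\omega_0$. The constant $c$ does not depend on $\eta$. For small $\eta$, Markov's inequality shows that (9) is exponentially unlikely. ∎

*Proof of Theorem 2.3(a).* Work on $\Omega$ and on the event of Proposition 3.1. The function $F$ is coercive, and all its stationary points are nondegenerate minimizers. Their basins under gradient flow are disjoint open sets covering $\mathbb R^d$. Hence there is exactly one stationary point $\hat w$.

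If $\|\nabla F(w)\|\le c$, the gradient norm decays at exponential rate $c$ along the flow from $w$. Thus $\|w-\hat w\|\le\|\nabla F(w)\|/c$. Otherwise, the bound $\|\nabla F(w)-\lambda w\|\le3$ gives
$$\|w-\hat w\|\le(\|\nabla F(w)\|+6)/\lambda\le C\|\nabla F(w)\|.$$
This proves (7).

The gradient is $(\lambda+9/(4\sigma))$-Lipschitz, so (7) implies the Polyak–Łojasiewicz inequality $F-F(\hat w)\le C\|\nabla F\|^2$. That inequality implies quadratic growth and linear convergence of gradient descent [11]. ∎

## 4 Loss of Quadratic Growth Below the Threshold

In this section, we show that quadratic growth forces a stable solution to exist. The argument does not need $\sigma$ to be small. It uses Stein's formula for Lipschitz estimators, following Bellec and Zhang [4], together with Lipschitz extension from a good event, as in [3].

**Proposition 4.1.** *Under Assumption 2.1, suppose that for some $c>0$ the probability of (2) does not tend to zero. Then a stable solution exists.*

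*Proof.* Let $\mathcal E$ be the event that (2) holds and $\|Z\|\le C\sqrt n$. Pass to a subsequence on which $\mathbb P[\mathcal E]$ is bounded away from zero. On $\mathcal E$, write
$$\hat w=(a_n,v),\qquad m=Z\hat w,\qquad H=\nabla^2F(\hat w),\qquad\chi_n=\tfrac1n\operatorname{tr}H^{-1}.$$
Then $\|\hat w\|^2\le2/\lambda$ and $2cI\preceq H\preceq CI$.

*Step 1: concentration.* For $Z,Z'\in\mathcal E$, adding the two growth inequalities gives
$$2c\|\hat w-\hat w'\|\le\sup_{\|w\|^2\le2/\lambda}\|\nabla F(w)-\nabla F'(w)\|\le C\|Z-Z'\|_F/\sqrt n.$$
It follows that $\|m-m'\|$ and $\|H-H'\|_F$ are at most $C\|Z-Z'\|_F$. Thus $\sqrt n\hat w$, $m$ and $\sqrt n\chi_n$ are $C$-Lipschitz on $\mathcal E$. Extend these maps to all $Z$ by Kirszbraun's theorem, and average the extensions over permutations of the sample so that they respect this symmetry.

The matrix $Z$ is a $1$-Lipschitz image of a standard Gaussian matrix. By the Gaussian Poincaré inequality, along a further subsequence, $(a_n,\|v\|,\chi_n)$ converges in probability to a constant $(a,\rho,\chi)$ with $\chi>0$. Likewise, the empirical law of $(s_i,m_i)$ converges to a deterministic law $\nu$.

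By symmetry, $\nu$ is also the limit law of $(s_1,m_1)$. Its $m$-marginal therefore satisfies a Poincaré inequality, and so has connected support.

Taking limits in $\partial_aF(\hat w)=0$ and $v^\top\nabla_vF(\hat w)=0$ gives
$$\lambda a+\mathbb E_\nu[s\psi'(m)]=0,\qquad\lambda\rho^2+\mathbb E_\nu[(m-as)\psi'(m)]=0.\tag{10}$$
In particular, $a>0$.

*Step 2: the law of the margins.* For a Lipschitz vector field $f$ and a standard Gaussian vector $\xi$, integration by parts and the Poincaré inequality give
$$\mathbb E\big(\xi^\top f-\operatorname{div}f-\xi^\top\mathbb Ef\big)^2\le2\,\mathbb E\|\nabla f\|_F^2.$$
Apply this to $v$ as a function of $\xi_i$, and write $\mathbb E_i$ for integration over $\xi_i$. The full Jacobian of $v$ has squared Frobenius norm at most $Cd/n$. By symmetry, the right side is $O(1/n)$ for each $i$.

Almost everywhere on $\mathcal E$, implicit differentiation gives
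$$\frac{\partial\hat w}{\partial z_i}=-\frac1nH^{-1}\big(\psi'(m_i)I+\psi''(m_i)z_i\hat w^\top\big).$$
Hence $\operatorname{div}_{\xi_i}v=-\chi_n\psi'(m_i)+O(n^{-1/2})$. On $\mathcal E$ we obtain
$$m_i+\chi\psi'(m_i)=as_i+\xi_i^\top\mathbb E_iv+o_{\mathbb P}(1).$$

For $i=1,2$, replacing $\mathbb E_iv$ by $\mathbb E_1\mathbb E_2v$ changes the inner product by $O(n^{-1/2})$ in $L^2$. Also $\|\mathbb E_1\mathbb E_2v\|\to\rho$. The pairs $(s_i,\xi_i^\top\mathbb E_iv)$, $i=1,2$, therefore converge to independent copies of $(s,\rho G)$. By exchangeability, the empirical law of all $n$ pairs converges to the law of $(s,\rho G)$. Thus, under $\nu$,
$$m+\chi\psi'(m)=as+\rho G.\tag{11}$$

If $\rho=0$, then (10) and (11) give $\chi\mathbb E\psi'(m)^2=0$, which is impossible. So $\rho>0$, and $m$ is unbounded in both directions. Its support, being connected, is all of $\mathbb R$.

*Step 3: the spectrum of the Hessian.* For a fixed $w$, the Hessian differs by a matrix of bounded rank from $\lambda I+\zeta^\top K\zeta/n$. Here $K=\operatorname{diag}(\psi''(w^\top z_i))$, and $\zeta$ is Gaussian and independent of $K$.

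On $\{\|\zeta\|\le C\sqrt n\}$, the normalized trace of a Lipschitz function of this matrix is $O(1/d)$-Lipschitz in $\zeta$. On that set, a fixed deviation from its median has probability at most $e^{-cd^2}$, as in [8]. Moreover,
$$\|\nabla^2F(w)-\nabla^2F(w')\|_F\le C\sqrt d\,\|w-w'\|.$$
A union bound over a net of $e^{O(d)}$ points now shows that $H$ has the same limiting spectrum as if its weights were independent of $\zeta$.

By the Marchenko–Pastur theorem for real weights [16], the Stieltjes transform $S$ of this limit satisfies
$$\frac1{S(z)}=\lambda-z+\mathbb E_\nu\frac T{1+TS(z)/\alpha},\qquad T=\psi''(m),\quad\operatorname{Im}z>0.\tag{12}$$
The limiting spectrum lies in $[2c,C]$. Hence $S$ is analytic near zero, with $S(0)=\alpha\chi$ and $S'(0)>0$.

We now argue as in [17]. Take imaginary parts in (12), and let $z$ tend to a real $x$ near zero. Fatou's lemma gives
$$\frac1\alpha\,\mathbb E_\nu\frac{T^2}{(1+TS(x)/\alpha)^2}\le\frac1{S(x)^2}-\frac1{S'(x)}.\tag{13}$$
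The right side is integrable in $x$ near zero. The left side would not be if $-1/\chi$ belonged to the support of $T$. Since $m$ has full support, $1+\chi\psi''$ never vanishes. It tends to one at infinity, so $\chi$ is admissible.

By (11), $\nu$ is the law of $(s,m)$ under $Q(a,\rho,\chi)$. Equation (12) at $z=0$ says that $\alpha\chi\mu=1$. Equations (10) and (3) give the rest of (4). Finally, (13) at $x=0$ gives
$$\Gamma=\mu-\chi\,\mathbb E_Q\frac{T^2}{(1+\chi T)^2}>\mu-\frac1{\alpha\chi}=0.\qquad∎$$

*Proof of Theorem 2.3(b).* The claim for (2) follows from Proposition 4.1 and Lemma 2.2. When $\|Z\|\le C\sqrt n$, inequality (7) implies (2) with another dimension-free constant, as in the proof of part (a). ∎

## 5 Counting the Local Minimizers of the Ramp Loss

The threshold diverges as $\sigma\to0$. In this section, we set $\sigma=0$, fix $d\ge2$, and let $n\to\infty$.

**Assumption 5.1.** The features have a density $f(\|x\|)$, where $f$ is continuous and $f(r)\le Ce^{-r/C}$.

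**Theorem 5.1.** *Under Assumption 5.1, let $N_n$ be the number of local minimizers of (1) with $\sigma=0$. For every $\lambda>0$,*
$$\lim_{n\to\infty}\mathbb EN_n=2^{d-1}.$$
*The variables $N_n$ are uniformly integrable. In particular, $\liminf_n\mathbb P[N_n\ge2^{d-1}]>0$.*

Put $h(w)=\mathbb E[z\mathbf 1(0<w^\top z<1)]$, and let $h_n$ be its empirical counterpart. By [9, Section 5], the population gradient $\lambda w-h(w)$ has a unique zero away from the origin, of the form $w_*=(a_*,0)$ with $a_*>0$.

Let $\nu_w$ be the measure on the hyperplane $\{w^\top z=1\}$ whose surface density is the density of $z$ divided by $\|w\|$. Define
$$H_+=\lambda I+\int zz^\top\nu_{w_*}(dz).$$
This is the curvature supplied by the regularizer and the convex kink of the ramp. The next lemma shows that the concave kink removes exactly half of it in every direction orthogonal to $w_*$.

**Lemma 5.2.** *The population gradient is differentiable at $w_*$. Its derivative $H_*$ is positive definite, and $\det H_+/\det H_*=2^{d-1}$.*

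*Proof.* Put $W(t)=\int_{\mathbb R^{d-1}}\xi_1^2f(\|(t,\xi)\|)\,d\xi$. By symmetry, $H_+$ is diagonal, and its last $d-1$ entries equal $\lambda+2W(1/a_*)/a_*$.

Write
$$h(w)=\mathbb Ez-\mathbb E[z\mathbf 1(w^\top z\le0)]-\mathbb E[z\mathbf 1(w^\top z\ge1)].$$
The last expectation has derivative $H_+-\lambda I$ at $w_*$. The middle one is an integral over $0<z_1\le-v^\top\xi/a$, and it equals $-(0,\,W(0)v/a_*)+o(\|w-w_*\|)$. Thus
$$H_*=H_+-\frac{W(0)}{a_*}\operatorname{diag}(0,1,\dots,1).$$

A smooth radial density satisfies $x_2\partial_1f=x_1\partial_2f$. Multiplying by $x_2$ and integrating over $\{0<x_1<t\}$ gives
$$W(0)-W(t)=\mathbb E[x_1\mathbf 1(0<x_1<t)].$$
By approximation, this identity holds under Assumption 5.1. Stationarity of $w_*$ therefore reads $\lambda a_*=2(W(0)-W(1/a_*))$. The last $d-1$ entries of $H_+$ and $H_*$ are then $2W(0)/a_*$ and $W(0)/a_*$, and their first entries agree. ∎

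*Proof of Theorem 5.1.* *Step 1: description of the minimizers.* The origin is not a local minimizer, since $F$ decreases along the first coordinate. Almost surely, for every $w\ne0$, the vectors $z_i$ with $w^\top z_i\in\{0,1\}$ are linearly independent.

If some margin is zero, we can vary it while holding the other such margins fixed. Along that line $F$ has a concave kink, so $w$ is not a local minimizer. At all other points $F$ is locally strongly convex. The local minimizers are therefore the points with no zero margin that satisfy
$$\lambda w-\frac1n\sum_{i\in S}\beta_iz_i=h_n(w),\qquad S=\{i:w^\top z_i=1\},\quad\beta\in[0,1]^S.\tag{14}$$
There is at most one in each cell of the arrangement $\{w^\top z_i=0\}$, so $N_n=O(n^d)$.

Every solution of (14) has $w_1\ge0$ and $\lambda\|w\|^2\le1$. On this set, with the origin and a neighborhood $U$ of $w_*$ removed, $\|\lambda w-h(w)\|$ is bounded away from zero. Near the origin, this is because the first coordinate of $h(w)$ is at least $\mathbb Ez_1/2-o(1)$.

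The VC inequality, with truncation, shows that a minimizer outside $U$ exists with probability smaller than every power of $n$. We may therefore count only minimizers in a small ball $U$ about $w_*$.

*Step 2: an exact formula.* Fix $S$ with $|S|=j$, fix the vectors $z_S$, and let $\mathcal G$ be their Gram determinant. The left side of (14) is an injective affine function of $(w,\beta)$ on $\{w:w^\top z_i=1,\ i\in S\}\times[0,1]^j$. Its Jacobian is $\lambda^{d-j}n^{-j}\sqrt{\mathcal G}$.

Also fix the set $B$ of indices with margins in $(0,1)$. This set is nonempty for $w\in U$ and large $n$, since otherwise $\lambda\|w\|^2\le d/n$. Change variables from $\frac1n\sum_{i\in B}z_i$ to $(w,\beta)$, and sum over $B$. Then interchange the integrations over $z_S$ and $w$, which contributes another factor $\sqrt{\mathcal G}$. We obtain
$$\mathbb EN_n=\sum_{j=0}^d\binom nj\frac{\lambda^{d-j}}{n^j}\int_U\int\!\!\int_{[0,1]^j}\mathcal G\ \pi_{j,w}\Big(\lambda w-\frac1n\sum_{i\le j}\beta_iz_i\Big)\,d\beta\,\nu_w^{\otimes j}(dz)\,dw+o(1).\tag{15}$$
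Here $\pi_{j,w}$ is the density, given by the convolution formula, of the absolutely continuous part of the law of $\frac1n\sum_{i>j}z_i\mathbf 1(0<w^\top z_i<1)$.

*Step 3: the limit.* The law of each summand consists of an atom at zero and a bounded density with exponential tails. That density has positive mass and depends continuously on $w$ in $L^1$. Terms with $|B|$ bounded contribute an exponentially small amount to (15) and can be discarded.

Fourier inversion, as in the local limit theorem [5, Section 19], then gives, uniformly for $w\in U$,
$$n^{-d/2}\pi_{j,w}(y)\le C\big(1+\sqrt n\,\|y-h(w)\|\big)^{-d-1}.\tag{16}$$
It also gives, for $w=w_*+t/\sqrt n$,
$$n^{-d/2}\pi_{j,w}\big(\lambda w+O(1/n)\big)\to\varphi(H_*t),$$
where $\varphi$ is a nondegenerate Gaussian density. By (16) and dominated convergence,
$$\mathbb EN_n\to\int\varphi(H_*t)\,dt\ \sum_{j=0}^d\frac{\lambda^{d-j}}{j!}\int\mathcal G\,d\nu_{w_*}^{\otimes j}=\frac{\det H_+}{\det H_*}=2^{d-1}.$$
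The middle equality is the Cauchy–Binet formula.

*Step 4: uniform integrability.* By (15) and (16), minimizers with $\sqrt n\|w-w_*\|>R$, or with $\|z_i\|>R$ for some $i\in S$, have arbitrarily small expected number when $R$ is large. Fix such an $R$.

Call $w$ *$L$-regular* if both of the following hold for the observations outside $S$.

1. Whenever $w'\in U$ and $\|w'-w\|\ge L/n$, we have $\|(h_n-h)(w')-(h_n-h)(w)\|\le\delta\|w'-w\|$, where $\delta$ is a small constant.
2. At most $L^2$ of the hyperplanes $\{u:u^\top z_i=0\}$ meet the ball of radius $L/n$ about $w$.

For fixed $w$, the increments over a ball of radius $r$ form a VC class whose envelope has second moment $O(r)$. The maximal inequality of [12] bounds the expected supremum of their centered averages by $C\sqrt{r/n}$. Summing over dyadic radii shows that the first condition fails with probability $O(L^{-1/2})$. The second fails with probability $O(1/L)$, by Markov's inequality.

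Split the observations outside $S$ into two halves. If $w$ is irregular, one half violates the same conditions with halved bounds. Outside an event of exponentially small probability, each half has a margin in $(0,1)$ for every $w\in U$. In (15), condition on the violating half and bound the density of the other half by $Cn^{d/2}$. The expected number of remaining minimizers that are irregular is then at most $C(R)L^{-1/2}+o(1)$.

The derivative of the population gradient, taken off the axis $v=0$, tends to $H_*$ at $w_*$, by the computation in Lemma 5.2. So that gradient is strongly monotone on $U$. If one of the remaining minimizers is regular and $L$ is large compared with $R$, the first condition excludes a zero subgradient in $U$ at distance greater than $L/n$ from it. The second condition then bounds the number of minimizers in $U$ by $2^{L^2+d}$.

Letting $L\to\infty$ and then $R\to\infty$ proves uniform integrability. Since $N_n$ is integer valued, $\mathbb E[N_n\mathbf 1(N_n\ge2^{d-1})]\ge1-o(1)$, which gives the last claim. ∎
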